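\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\operatorname{\mathsf P}}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\cN}{\mathcal N}
\newcommand{\vp}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\gin}{\gamma^{\rm in}}
\newcommand{\gout}{\gamma^{\rm out}}

\title{Stochastic monotonicity in the dimensions\\ above the upper edge of the Wishart spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cN_{m,n}(x)$ be the number of eigenvalues greater than $x$ of a white Wishart matrix with dimensions $m,n$ or, more generally, of the $\beta$-Laguerre ensemble with any $\beta>0$. Let $x_{m,n}(s)$, $s\ge0$, be certain explicit thresholds at or above the upper edge of the spectrum. We prove that, for every shift $c\ge100(1+1/\beta)$, the count $\cN_{m,n}(x_{m+c,n+c}(s))$ is stochastically non-decreasing in each of $m\ge1$ and $n\ge1$. So, at these thresholds, the tail probability of the $k$th largest eigenvalue rises monotonically to its Airy$_\beta$ limit, for every $k$. The proof rests on an identity valid for all $x>0$: the count $\cN_{m,n}(x)$ is distributed as the number of successive fixations of a Wright--Fisher diffusion.
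\end{abstract}

\section{Summary and discussion}

Fix a real $\beta>0$. For integers $m\ge n\ge1$, let $\la_1\ge\dots\ge\la_n>0$ have joint density proportional to
\[
\prod_{i<j}|\la_i-\la_j|^\beta\prod_i\la_i^{\beta(m-n+1)/2-1}e^{-\beta\la_i/2}.
\]
Put $\la_k:=0$ for $k>n$, and
\[
\cN_{m,n}(x)=\cN_{n,m}(x):=\#\{i:\la_i>x\},\qquad x>0.
\]
The count is $0$ if one of the dimensions is $0$. For $\beta=1,2,4$, the $\la_i$ are the squared singular values of a standard real, complex or quaternion Gaussian $m\times n$ matrix.

For $n=1$ we get the gamma family. Pinelis \cite{Pin} showed that, if $X_a$ is a gamma variable with shape $a$ and scale $1$, then $\P(X_a>a+c)$ is monotone in $a$ exactly when $c\notin(-1/3,0)$. So a bounded shift of the parameter makes the convergence monotone, and the limit becomes a bound valid for every $a$. We ask whether this persists for the whole Wishart family.

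There the limit is no longer normal. Let $\alpha_1>\alpha_2>\cdots$ be the Airy$_\beta$ point process; $\alpha_1$ has the Tracy--Widom law. By \cite[Theorem~1.4]{RRV}, for each $k$,
\begin{equation}\label{RRV}
\frac{(mn)^{1/6}}{(\sqrt m+\sqrt n)^{4/3}}\big(\la_k-(\sqrt m+\sqrt n)^2\big)\to\alpha_k
\end{equation}
in distribution as $m\wedge n\to\infty$. For real $M,N>0$ let $x_\pm:=(\sqrt M\pm\sqrt N)^2$, and for $s\ge0$ define $x_{M,N}(s)\ge x_+$ by
\begin{equation}\label{thr}
\int_{x_+}^{x_{M,N}(s)}\frac{\sqrt{(y-x_-)(y-x_+)}}{y}\,dy=\frac43\,s^{3/2}.
\end{equation}
For fixed $s$ and $c$, the normalization in \eqref{RRV} takes $x_{m+c,n+c}(s)$ to $s+o(1)$.

Our main result is as follows.

\begin{theorem}\label{main}
Let $\beta>0$, $c\ge100(1+1/\beta)$ and $s\ge0$. Then, for every $k\ge1$, the probability
\[
\P\big(\cN_{m,n}(x_{m+c,n+c}(s))\ge k\big)=\P\big(\la_k>x_{m+c,n+c}(s)\big)
\]
is non-decreasing in the integer $m\ge1$ and in the integer $n\ge1$.
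\end{theorem}

\begin{remark}
The shift does not depend on $m,n,k,s$. The constant $100$ has not been optimized, but the shift cannot be dropped for all $\beta$. Indeed, for large $\beta$,
\[
\P(\cN_{1,n}(x)=1)=\exp\{-\tfrac\beta2(x-n-n\ln\tfrac xn)+o(\beta)\}\quad\text{if }x>n.
\]
At $x=x_{1,n}(0)$ the expression in parentheses is $1.61\ldots$ for $n=1$ and $1.68\ldots$ for $n=2$. Nothing is claimed here about monotonicity at thresholds below $x_{m+c,n+c}(0)$, or about joint laws at several thresholds.
\end{remark}

\begin{corollary}\label{airy}
Under the conditions of Theorem~\ref{main}, let $M:=m+c$, $N:=n+c$ and $\sigma:=\frac12(M^{-1/2}+N^{-1/2})^{1/3}$. Then, for all $m,n,k\ge1$,
\[
\P\big(\sqrt{\la_k}>\sqrt M+\sqrt N+\sigma s\big)\le\P\big(\la_k>x_{M,N}(s)\big)\le\P(\alpha_k>s),
\]
and the first two probabilities tend to the third as $m\wedge n\to\infty$.
\end{corollary}

For the first inequality, put $y=r^2$ in \eqref{thr}. With $r_+:=\sqrt{x_+}$, the integrand becomes $2\sqrt{r-r_+}\,\sqrt{(r+r_+)(1-x_-/r^2)}$, and the last root increases from $\sigma^{-3/2}$. Next, Theorem~\ref{main} and \eqref{RRV} give $\P(\la_k>x_{M,N}(s'))\le\P(\alpha_k\ge s')$; let $s'\downarrow s$. The matching lower limit follows from \eqref{RRV}.

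As $m\to\infty$ with $n$ fixed, the variables $(\la_i-m)/\sqrt m$ converge in distribution to the $\beta$-Hermite eigenvalues $g_1\ge\dots\ge g_n$, whose density is proportional to $\prod_{i<j}|g_i-g_j|^\beta\prod_ie^{-\beta g_i^2/4}$. Passing to this limit in Theorem~\ref{main}, we get

\begin{corollary}
Define $y_N(s)\ge2\sqrt N$ by $\int_{2\sqrt N}^{y_N(s)}\sqrt{r^2-4N}\,dr=\frac43s^{3/2}$. Under the conditions of Theorem~\ref{main}, $\P(g_k>y_{n+c}(s))$ is non-decreasing in $n\ge k$.
\end{corollary}

The shape of a gamma law can be varied continuously, but the number of eigenvalues cannot. The following representation removes this obstacle. For real $m,n\ge1$, let the \emph{$(m,n)$-diffusion} be the solution in $[0,1]$ of
\[
dV_t=\Big[n(1-V_t)+\Big(m-\frac2\beta\Big)V_t-e^tV_t(1-V_t)\Big]dt+\frac2{\sqrt\beta}\sqrt{V_t(1-V_t)}\,dW_t,
\]
where $W$ is a Brownian motion. It is run until the \emph{fixation time} $\tau:=\inf\{t:V_t=1\}\le\infty$. This is a Wright--Fisher diffusion with a growing selection coefficient.

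\begin{theorem}\label{WF}
Let $\beta>0$ and $x>0$, and let $m,n\ge1$ be integers. Start the $(m,n)$-diffusion from $0$ at time $\ln x$. At each fixation, lower both $m$ and $n$ by $1$ and, if both are still positive, restart from $0$ without resetting the time. Then the total number of fixations has the same distribution as $\cN_{m,n}(x)$.
\end{theorem}

Theorem~\ref{WF} is a finite-dimensional counterpart of the result of Ram\'irez, Rider and Vir\'ag \cite{RRV} that Airy$_\beta$ points are counted by the explosions of a Riccati diffusion. The use of a rank-one spike as the space variable is due to Bloemendal and Vir\'ag \cite{BV}. Related finite-dimensional differential equations are Muirhead's system \cite[Section~7.5]{Mui} and the quantum Painlev\'e equations surveyed in \cite{Rum}.

Finite-dimensional edge tail bounds with the correct power in the exponent were obtained in \cite{LR}; for the asymptotically correct constant in the exponent, see \cite{BBBK,Bas}. Those bounds describe the rate of decay, whereas the bound in Corollary~\ref{airy} is the limit itself. The stochastic comparison used in \cite{BBBK} is between different values of $\beta$. For monotonicity in the dimension of the average singular value, see \cite{Hut}.

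The variable $s$ in \eqref{thr} is of the Liouville--Green type used in \cite{Joh}. A deterministic relative of Corollary~\ref{airy} is the comparison of Laguerre and Hermite zeros with Airy zeros in \cite[Section~6.32]{Sze}. For $n=1$ our thresholds differ from those of \cite{Pin}, so Theorem~\ref{main} is an analogue of that result and does not contain it.

\bigskip

As in \cite{Pin}, monotonicity has a consequence for testing. Suppose that one observes an $m\times n$ signal matrix plus standard real Gaussian noise. Reject the hypothesis that the signal has rank at most $r$ if at least $r+k$ squared singular values exceed $x_{m+c,n+c}(s)$, with $c,s$ as in Theorem~\ref{main}. By Weyl's inequality and Corollary~\ref{airy}, the size of this test never exceeds the nominal level $\P(\alpha_k>s)$. For $r=0$ it rises to that level monotonically.

\section{Proofs}

Throughout, $\vp:=2/\beta$, $x=e^t$, and
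\begin{gather*}
a:=v(1-v),\qquad q:=n(1-v)+mv-xa,\qquad b:=q-\vp v,\\
L=L_{m,n}:=\partial_t+\vp a\,\partial_v^2+b\,\partial_v .
\end{gather*}
Subscripts $t,v,z,r$ on functions denote partial derivatives. Let $\mu:=m/\vp$. Let $\xi_m$ be distributed as $\vp X_\mu$, with distribution function $P_m$ and density $p_m(y)\propto y^{\mu-1}e^{-y/\vp}$.

\subsection{Proof of Theorem~\ref{WF}}

For integers $m\ge0$ and $n\ge1$, let $\zeta_1,\zeta_2,\dots$ be the list of independent variables $\xi_m,\xi_{n-1},\xi_{m-1},\xi_{n-2},\dots$, cut just before the first zero index. Place their square roots alternately on the diagonal and the superdiagonal of a bidiagonal matrix. For $m\ge n$, its squared singular values are distributed as the $\la_i$ \cite{DE}.

The same holds for $1\le m<n$, when the matrix is $m\times(m+1)$. Indeed, for $i=1,\dots,m$, rotate the columns $m+1-i$ and $m+1$ so as to annihilate the last entry of row $m+1-i$. This merges the squared entries $\xi_i$ and $\xi_{n-m}$. For $i<m$, by the beta--gamma algebra, it also splits the $\xi_{n-m+i}$ in the row above into new variables $\xi_i$ and $\xi_{n-m}$, and all entries stay independent. The result is the matrix for $(n,m)$ with a zero column added.

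For real $v\ne1$ and $\omega\in[0,1]$, put
\[
v_0:=v,\qquad v_i:=\frac{\zeta_i}{x(1-v_{i-1})},\qquad
\Psi_{m,n}(t,v):=\E\,\omega^{\#\{i\ge0:\,v_i>1\}},
\]
and let $\Psi_{m,0}(t,0):=1$. Let $T$ be the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{\zeta_i}$. Its positive eigenvalues are the above singular values. For $v=0$, the numbers $\sqrt x(1-v_i)$ are the pivots of $\sqrt x\,I-T$. So, by Sylvester's law of inertia, $\Psi_{m,n}(t,0)=\E\,\omega^{\cN_{m,n}(x)}$.

\begin{lemma}\label{pde}
We have $L_{m,n}\Psi_{m,n}=0$ for $v\ne1$. If $m\ge1$, then $\Psi_{m,n}$ extends continuously to $v=1$, with $\Psi_{m,n}(t,1)=\omega\Psi_{m-1,n-1}(t,0)$.
\end{lemma}

\begin{proof}
Use induction on $m+n$. The case $m=0$ is trivial. For $m\ge1$, write $f:=\Psi_{n-1,m}$ and $y:=x(1-v)$. Then
\[
\Psi_{m,n}(t,v)=\omega^{\mathrm I\{v>1\}}\int f(t,r)\,Q\,dr,\qquad Q:=|y|\,p_m(yr),
\]
where the integral is over the half-line $yr>0$. Hence $\Psi_{m,n}(t,-\infty)=f(t,0)$ and $\Psi_{m,n}(t,+\infty)=\omega\Psi_{m,n}(t,-\infty)$; the latter also holds for $m=0$. Applying these relations to $f$, we see that both limits of $\Psi_{m,n}$ at $v=1$ equal $\omega f(t,-\infty)=\omega\Psi_{m-1,n-1}(t,0)$.

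Differentiating the gamma densities shows that each $\Psi$ is smooth for $v\ne1$ and has a bounded $t$-derivative. Also,
\[
(1-v)\partial_v\Psi_{m,n}=\omega^{\mathrm I\{v>1\}}\E\,f(t,\xi_m/y)(\xi_m-m)/\vp ,
\]
which is bounded and tends to $0$ as $v\to1$.

Let $\tilde a,\tilde b$ be the coefficients of $L_{n-1,m}$ in the variable $r$, and put
\[
H:=\vp(\tilde aQ)_r-\tilde bQ=r\,[xv(1-r)-(n-1)]\,Q.
\]
Using $\vp y\,\partial_yQ=\vp(rQ)_r=(m-yr)Q$, one checks that
\[
\vp L_{m,n}Q=\big\{(m-yr)[xv(1-r)-(n-1)]-\vp xvr\big\}Q=\vp H_r .
\]
Since $L_{n-1,m}f=0$, it follows that $L_{m,n}(fQ)=(Hf-\vp\tilde aQf_r)_r$ for $r\ne1$. The expression in parentheses vanishes at $r=0$ and at infinity. It has no jump at $r=1$: there $\tilde af_r\to0$, $f$ is continuous if $n\ge2$, and $H=0$ if $n=1$. Integration in $r$ completes the proof.
\end{proof}

Start the diffusion from $v\in[0,1)$ at time $t$. By Lemma~\ref{pde} and It\^o's formula, $\Psi_{m,n}$ evaluated along the path stopped at $\tau$ is a bounded martingale. We claim that its limit is $1$ on $\{\tau=\infty\}$.

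Let $\psi:=P_m(y)$, with $y=x(1-v)$ as above. Then $L\psi=-(n-1)yp_m(y)\le0$. So, for $\theta\in(0,1)$ with $\theta\mu\le1$,
\[
L(\psi^\theta)\le-\vp\theta(1-\theta)(x-y)\,yp_m(y)^2P_m(y)^{\theta-2}.
\]
The factor $yp_m^2P_m^{\theta-2}$ is of order $y^{\theta\mu-1}$ near $0$, so it is bounded away from $0$ on each interval $(0,y_0]$. Hence the expected time spent in $\{y\le y_0\}$ before $\tau$ is finite, and $\limsup y=\infty$ almost surely on $\{\tau=\infty\}$. Since $\Psi_{m,n}\to1$ as $x\ge y\to\infty$, the claim follows. Thus
\[
\Psi_{m,n}(t,v)=\E\big[\omega\Psi_{m-1,n-1}(\tau,0);\tau<\infty\big]+\P(\tau=\infty).
\]
Theorem~\ref{WF} follows by iteration. \qed

\medskip
Comparing the coefficients of the powers of $\omega$, we also see that, for $k\ge1$,
\begin{equation}\label{rec}
\E_{t,v}\Phi(\tau)\to\P(\cN_{m,n}(e^t)\ge k)\quad\text{as }v\downarrow0,
\end{equation}
where $\Phi(r):=\P(\cN_{m-1,n-1}(e^r)\ge k-1)$ for $r<\infty$ and $\Phi(\infty):=0$.

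\subsection{Proof of Theorem~\ref{main}}

From now on $m,n\ge1$ are real, unless stated otherwise, and $c\ge100(1+1/\beta)$. If $x>(\sqrt m+\sqrt n)^2$, then
\[
q=x(v-u)(v-w),\qquad0<u<w<1 .
\]
Put $D:=w-u$ and $\bar v:=(u+w)/2=(x+n-m)/(2x)$. As functions of $t$, the root $u$ decreases, $w'=w(1-w)/D$, and $\bar v'=\frac12-\bar v$.

Call $t$ \emph{admissible} for $(m,n)$ if $x\ge(\sqrt{m+c}+\sqrt{n+c})^2$. Raising both parameters by $c$ adds $c$ to $q$. So, for admissible $t$, the polynomial $q+c$ has a real root, that is,
\begin{equation}\label{gap}
xD^2\ge4c .
\end{equation}

For $z>0$ let
\[
B:=q(-z)=x(u+z)(w+z),\qquad d\Sigma:=z(1+z)B^{-2}\,dz .
\]
With all integrals in $z$ taken over $(0,\infty)$, define
\[
\ga:=\int\frac{dz}B,\quad h(v):=\int\frac{dz}{B(v+z)},\quad
j(v):=\int\frac{d\Sigma}{v+z},\quad K(v):=\int\frac{d\Sigma}{(v+z)^2}.
\]
Let $\delta:=j(\bar v)-j(w)$ and $g:=(4+3\vp)j(w)$, and put
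\[
\rho(v):=\begin{cases}
j(v)-j(u),&0\le v\le u,\\
0,&u\le v\le w,\\
j(v)-j(w)-\delta\,\dfrac{v-w}{v-u},&w\le v\le1,
\end{cases}
\]
\[
\gin:=\ga-g-\rho(0),\qquad\gout:=\ga-g-\rho(1).
\]
All these quantities depend on $(m,n,t)$. Since $\rho(1)\le0\le\rho(0)$, we have $\gin\le\gout$.

Note that $1/(x\ga)$ is the logarithmic mean of $u$ and $w$. With $(m,n)$ in place of $(M,N)$, the integral in \eqref{thr} up to $x$ equals $-\int_u^w(q/a)\,dv$, because both vanish at $x_+$ and have $x$-derivative $D$. Its derivatives in $t$ and $n$ are $xD$ and $-\ln(w/u)$. Therefore
\begin{equation}\label{level}
\partial_n\ln x_{m,n}(s)=\ga_{m,n}\big(\ln x_{m,n}(s)\big).
\end{equation}
This also holds for $s=0$, where $u=w$ and $\ga=1/(xu)=1/\sqrt{nx}$.

Fix $m$ and $n_0\ge1$. Call a $C^1$ curve $t_0(n)$, $n\in[n_0,n_0+1]$, \emph{slow} if, for all these $n$, $t_0(n)$ is admissible for $(m,n)$ and $t_0'(n)<\gin_{m,n}(t_0(n))$. For $R>0$, let $\pi^R$ be the probability density on $(0,1)$ proportional to $v^{n/\vp-1}e^{-Rv}$. Let $\tau_n^R$ be the fixation time of the $(m,n)$-diffusion started from $\pi^R$ at time $t_0(n)$.

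The theorem will be deduced from two lemmas. The first compares single fixation times.

\begin{lemma}\label{hit}
For every slow curve $t_0$ there are numbers $e_R$, with $e_R\to0$ as $R\to\infty$, such that
\[
\P\big(\tau^R_{n_0}\le t_1(n_0)\big)\le\P\big(\tau^R_{n_0+1}\le t_1(n_0+1)\big)+e_R
\]
for every curve $t_1>t_0$ satisfying $t_1'(n)=\gout_{m,n}(t_1(n))$.
\end{lemma}

The second shows that such a curve $t_1$ is slow for the next run of the diffusion. This is why the shift does not grow with $k$.

\begin{lemma}\label{speed}
If $t$ is admissible for $(m,n)$, then $\gin_{m,n}>\gout_{m+1,n+1}\ge\ga_{m+c,n+c}$ at $t$.
\end{lemma}

Given these lemmas, we show by induction on $k\ge1$ that
\begin{equation}\label{claim}
\P\big(\cN_{m,n_0}(e^{t_0(n_0)})\ge k\big)\le\P\big(\cN_{m,n_0+1}(e^{t_0(n_0+1)})\ge k\big)
\end{equation}
for all integers $m,n_0\ge1$ and all slow curves $t_0$.

For $r>t_0(n_0)$, solve $t_1'=\gout_{m,n}(t_1)$ with $t_1(n_0)=r$. The solution cannot meet $t_0$, because $\gout\ge\gin>t_0'$ on that curve. It cannot blow up, because $\gout\le\ga+j(0)$ and this bound decreases in $t$. Put $\Theta(r):=t_1(n_0+1)$ and $\Theta(\infty):=\infty$. The map $\Theta$ is increasing.

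Let $\Phi_0$ and $\Phi_1$ be the functions $\Phi$ in \eqref{rec} for $(m,n_0)$ and $(m,n_0+1)$. Then $\Phi_0\le\Phi_1\circ\Theta$. This is trivial if $k=1$ or $m\wedge n_0=1$. Otherwise, by Lemma~\ref{speed}, the curve $n\mapsto t_1(n+1)$ is slow for $m-1$ on $[n_0-1,n_0]$, and the induction hypothesis applies. The function $\Phi_1$ is non-increasing, with values in $[0,1]$. Applying Lemma~\ref{hit} to its level sets, we get
\[
\E\Phi_0(\tau^R_{n_0})\le\E\Phi_1\big(\Theta(\tau^R_{n_0})\big)\le\E\Phi_1(\tau^R_{n_0+1})+e_R .
\]
Now \eqref{claim} follows from \eqref{rec} as $R\to\infty$.

By \eqref{level} and Lemma~\ref{speed}, the curve $t_0(n)=\ln x_{m+c,n+c}(s)$ is slow. So \eqref{claim} gives the monotonicity in $n$. The monotonicity in $m$ follows by symmetry. It remains to prove the two lemmas.

\subsection{Proof of Lemma~\ref{speed}}

We first note that
\begin{equation}\label{jK}
j(w)\le2wK(w).
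\end{equation}
Indeed, for $f:=z(1+z)(u+z)^{-2}(w+z)^{-3}$ we have
\[
(zf)_z=\Big(2+\frac z{1+z}-\frac{2z}{u+z}-\frac{3z}{w+z}\Big)f\le\Big(\frac{4w}{w+z}-2\Big)f,
\]
and the left side integrates to $0$.

Mark the quantities for $(m+1,n+1)$ by a superscript $+$. Then $B^+=B+1$, $\bar v^+=\bar v$ and $w^+<w$. Hence
\[
-\rho^+(1)\le j^+(\bar v)-j^+(1)\le j(\bar v)-j(1).
\]
Also, $j(0)-j(1)=\int B^{-2}dz$. Therefore
\begin{equation}\label{ST}
\gin-(\gout)^+\ge S-U-(g-g^+),
\end{equation}
where
\[
S:=j(u)-j(\bar v)=\frac D2\int\frac{d\Sigma}{(u+z)(\bar v+z)},\qquad U:=\int\frac{dz}{B^2(B+1)}.
\]
By \eqref{gap}, $xwD\ge4c$. So
\[
j(w)-j^+(w^+)\le j(w)-j^+(w)\le2\int\frac{d\Sigma}{B(w+z)}\le\frac{4S}{xwD}\le\frac Sc,
\]
which gives $g-g^+\le0.06\,S$.

Next, $n=xuw$ and $B\ge n(1+z/u)$. Substituting $r=u/(u+z)$ and using Jensen's inequality, we get
\[
U\le\frac u{n^2}\int_0^1\frac{r\,dr}{n+r}\le\frac u{n^2(2n+1)}.
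\]
Let $\theta:=\sqrt{u/w}$. For $z\le\sqrt{uw}$ we have $w+z\le w(1+\theta)$ and $\bar v+z\le w(1+\theta)^2/2$. Hence
\[
S\ge\frac D{x^2w^3(1+\theta)^4}\int_0^{\sqrt{uw}}\frac{z\,dz}{(u+z)^3}=\frac u{n^2}\,\frac{1-\theta}{2(1+\theta)^5},
\]
so that
\[
\frac US\le\frac{2(1+\theta)^5}{(1-\theta)(2n+1)} .
\]
If $\theta\le1/20$, this is less than $0.9$, since $n\ge1$. If $\theta\ge1/20$, use
\[
n=xwD\,\frac{\theta^2}{1-\theta^2}\ge\frac{400\theta^2}{1-\theta^2}
\]
to get $U/S\le2(1+\theta)^6/(1+799\theta^2)$. The derivative of this bound has the sign of $3196\theta^2-1598\theta+6$. So the bound first decreases and then increases on $[1/20,1]$. Its values at the endpoints are $0.894\ldots$ and $0.16$. Thus $U<0.9\,S$ in both cases, and \eqref{ST} gives the first inequality of the lemma.

For the second, let $c':=c-1$. As in \eqref{gap}, $x(D^+)^2\ge4c'$. So $w^+B^+\ge c'z$, that is, $z/(w^++z)\le B^+/(B^++c')$. By \eqref{jK} and the inequality $w^+(1+z)\le w^++z$,
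\[
j^+(w^+)\le2\int\frac{z\,dz}{(B^+)^2(w^++z)}\le2\int\frac{dz}{B^+(B^++c')}=\frac2{c'}\,(\ga^+-\ga_{m+c,n+c}).
\]
Since $c'\ge2(4+3\vp)$, we conclude that $(\gout)^+\ge\ga^+-g^+\ge\ga_{m+c,n+c}$. \qed

\subsection{Proof of Lemma~\ref{hit}}

We use the following standard regularity property of Wright--Fisher operators (cf.\ \cite{Eth}).

\begin{proposition}\label{reg}
Let $d_0,d_1>0$, and let $c_0,c_1,c_2$ be smooth functions of $t$. For initial data in $C^\infty[0,1]$, the equation
\[
f_t=\vp af_{vv}+[d_0(1-v)-d_1v+c_0a]f_v+(c_1+c_2v)f
\]
has a unique solution that is smooth up to $v=0$, $v=1$ and the initial time. It is positive if the data are positive. It depends smoothly on any parameters on which the data and the coefficients depend smoothly.
\end{proposition}

Indeed, expand $f$ in the orthonormal Jacobi polynomials for the weight $v^{d_0/\vp-1}(1-v)^{d_1/\vp-1}$. Smoothness on $[0,1]$ is equivalent to rapid decay of the coefficients $f_i$. The part of the operator without $c_0,c_1,c_2$ is diagonal, with eigenvalues $-i(\vp(i-1)+d_0+d_1)$. The rest is tridiagonal, with entries $O(1+i)$. So Gronwall's inequality bounds each sum $\sum_i(1+i)^pf_i^2$ for the Galerkin approximations, locally uniformly in the parameters. Difference quotients in the parameters solve the same equation with a smooth source, and so obey similar bounds. Uniqueness and positivity follow from the maximum principle, which needs no boundary condition at an endpoint where $a=0$ and the drift points inward.

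In Steps 1--3, we fix $n$, an admissible $t_0$, and $t_1>t_0$, and we work on $[t_0,t_1]\times[0,1]$. Let $\ell\ge e^{t_1}$ and $\vp R\ge e^{t_0}$.

\medskip\noindent\emph{Step 1: the backward equation.}
Let $F$ solve $LF=0$ with $F(t_1,v)=P_m(\ell(1-v))$ and $F(t,1)=0$. More precisely, $F=(1-v)^\mu f$, where
\[
f_t+\vp af_{vv}+[n(1-v)-(m+\vp)v-xa]f_v+\mu(xv-n)f=0 .
\]
By Proposition~\ref{reg} with time reversed, $f$ is smooth and positive. By It\^o's formula,
\begin{equation}\label{Fprob}
F(t,v)=\E_{t,v}\big[P_m(\ell(1-V_{t_1}));\tau>t_1\big]\to\P_{t,v}(\tau>t_1)\quad\text{as }\ell\to\infty .
\end{equation}

Put $\phi:=-F_v$. Differentiate $LF=0$ and eliminate $F_{vv}$. For any functions $\Gamma(t)$ and $\eta(t,v)$, this gives
\begin{multline}\label{comm}
L(\Gamma F_t+\eta F_v)=\big[-\Gamma xa-\eta_t-\vp a\eta_{vv}+a(\eta b/a)_v\big]\phi\\
-\big(2\eta_v-\eta a_v/a-\Gamma'\big)F_t .
\end{multline}
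We claim that
\begin{equation}\label{back}
\phi\ge0,\qquad F_t\ge0,\qquad F_t\ge q\phi\quad\text{for }v\le u .
\end{equation}
At $t=t_1$ we have $F_t/\phi=n(1-v)+(\ell-x)a=q+v(\ell(1-v)-m)$. Since $m=x(1-u)(1-w)$, all three inequalities hold there.

For $t<t_1$ we use the maximum principle three times. First, $\phi>0$ near $v=1$ because $f>0$, and $L\phi+\vp a_v\phi_v+b_v\phi=0$. So $\phi\ge0$. Second, $LF_t=-xa\phi\le0$ and $F_t(t,1)=0$. So $F_t\ge0$. Third, let
\[
\vartheta:=2q_v-\frac{qa_v}a=q\Big(\frac2{v-u}+\frac2{v-w}-\frac1v+\frac1{1-v}\Big),
\]
which is negative on $(0,u)$ and positive on $(w,1)$. By \eqref{comm}, the function $Y:=F_t-q\phi$ satisfies
\[
LY+\vartheta Y=-\vp a\big[x+m(1-v)^{-2}\big]\phi\le0 .
\]
Also, $Y=0$ at $v=0$ by the equation $LF=0$, and $Y=F_t\ge0$ at $v=u$. So $Y\ge0$ for $v\le u$, and \eqref{back} is proved.

\medskip\noindent\emph{Step 2: the forward equation.}
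Let $\pi$ solve $\pi_t=-J_v$ with $\pi(t_0,\cdot)=\pi^R$, where
\[
J:=b\pi-\vp(a\pi)_v=q\pi-\vp(1-v)(v\pi)_v .
\]
More precisely, $\pi=v^{n/\vp-1}p$, where $p$ is the smooth positive solution of
\[
p_t=\vp ap_{vv}+[n(1-v)-(m+\vp)v+xa]p_v+\big[\tfrac n\vp(x(1-v)-m)-xv\big]p .
\]
Then $J=O(v^{n/\vp})$ near $v=0$, and $J=m\pi$ at $v=1$. We claim that
\begin{equation}\label{forw}
(v\pi)_v\le0\quad\text{for }v\ge w .
\end{equation}

Let $\mathcal MY:=Y_t-\vp(aY_v)_v+bY_v$. Then $\mathcal MJ=-xa\pi$. Moreover, $\vp a\pi_v=\hat b\pi-J$, where $\hat b:=q-\vp(1-v)$. It follows that, for any function $\chi(t,v)$, the difference $Y:=J-\chi\pi$ satisfies
\begin{multline}\label{fcomm}
\mathcal MY+(2\chi_v-\chi a_v/a)Y\\
=\big[-xa-\chi_t+\vp a\chi_{vv}-a\big(\chi(\chi-\hat b)/a\big)_v\big]\pi .
\end{multline}
Put $x_*:=(\sqrt m+\sqrt n)^2$ and $v_*:=\sqrt{n/x_*}$. Then $q=x_*(v-v_*)^2-(x-x_*)a$, and so $v_*<w$. Take
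\[
\chi:=\begin{cases}-(x-x_*)a,&v\le v_*,\\ q,&v\ge v_* .\end{cases}
\]
This function is $C^1$ and piecewise smooth. On the two pieces, the bracket in \eqref{fcomm} equals, respectively,
\[
a(x-x_*)\big[\vp+2x_*(v_*-v)\big]\ge0\quad\text{and}\quad\vp a(x+n/v^2)\ge0 .
\]
The coefficient $2\chi_v-\chi a_v/a$ is bounded below, and $Y=0$ at $v=0$ and $v=1$. At $t=t_0$,
\[
J/\pi=v[m+(\vp R-x)(1-v)]=q+(1-v)(\vp Rv-n)\ge\chi,
\]
because $\vp R\ge x$ and $xv_*\ge n$. The maximum principle, with one-sided second derivatives at $v_*$, gives $Y\ge0$. Since $Y=-\vp(1-v)(v\pi)_v$ for $v\ge v_*$, this proves \eqref{forw}.

\medskip\noindent\emph{Step 3: a monotone quantity.}
Put
\[
\eta:=ah+q\rho,\qquad G:=\partial_nF+(\ga-g)F_t+\eta F_v .
\]
On $[u,w]$, the field $\eta$ is an infinitesimal form of the cubic change of variable of Chester, Friedman and Ursell \cite{CFU}. It is $C^1$ across $u$ and $w$, since both $q$ and $\rho$ vanish there. We shall show that
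\begin{equation}\label{mono}
\int_0^1G\pi\,dv\ \text{ is non-decreasing in }t .
\end{equation}

We need three identities:
\begin{gather}
(hq)_v=\ga x-1/v,\qquad2ah_v+a_vh-\ga_t=qK,\label{id1}\\
ah+qj=nj(0)(1-v)+mj(1)v.\label{id2}
\end{gather}
To check them, write
\begin{gather*}
q=B-B_z(v+z)+x(v+z)^2,\\
a=-z(1+z)+(1+2z)(v+z)-(v+z)^2,
\end{gather*}
and note that $B_t=xz(1+z)$. The first identity in \eqref{id1} is then immediate. The two sides of the second differ by the integral of $\partial_z\big[z(1+z)/(B(v+z))\big]$, which is $0$. Identity \eqref{id2} follows from
\[
aB+z(1+z)q=(v+z)\big[n(1-v)(1+z)+mvz\big].
\]
Note also that $h_t=-xj$, that the measure $\Sigma$ decreases in $t$, and hence that $g_t\le0$.

Let $\kappa:=2\eta_v-\eta a_v/a-\ga_t$. By \eqref{id1},
\[
\kappa=q(K+2\rho_v)+\rho\vartheta .
\]
On $[u,w]$ this is $qK\le0$. On the two outer intervals, $\rho_v\le-K$ and $\rho\vartheta\le0$. So $\kappa\le0$ everywhere, and $\kappa(w)=0$. Since $L\partial_nF=(1-v)\phi$, relations \eqref{comm}, \eqref{back} and \eqref{id1} give
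\begin{equation}\label{LG}
LG\ge\Big[gxa-\eta_t-\vp a\Big(\eta_{vv}+\Big(\frac\eta{1-v}\Big)_v\Big)+q^2\rho_v+q\rho\vartheta\Big]\phi-\kappa F_t .
\end{equation}

\emph{On $(u,w)$} we have $\eta=ah$ and $-\eta_t=xaj\ge0$. Also,
\[
(ah)_{vv}+(vh)_v=\int\frac{z\,(v-2-z)}{B(v+z)^3}\,dz<0 .
\]
So $LG\ge0$ there.

On each outer interval, by \eqref{id2}, $\eta$ coincides with a quadratic polynomial $\hat\eta$ in $v$. Let $C$ be its leading coefficient. Then \eqref{LG} becomes
\begin{multline}\label{LG2}
LG\ge\Big[gxa-\eta_t-\vp a\Big(C+\frac{\hat\eta(1)}{(1-v)^2}\Big)-q^2(K+\rho_v)\Big]\phi\\
+\kappa\,(q\phi-F_t).
\end{multline}

\emph{On $(0,u)$} we have $K+\rho_v=0$, $C=-xj(u)<0$, and $\hat\eta(1)=m(j(1)-j(u))<0$. Since $\Sigma$ and $u$ decrease in $t$, we have $\rho_t\le0$, and so $-\eta_t=xaj+xa\rho-q\rho_t\ge0$. The last term in \eqref{LG2} is nonnegative by \eqref{back}. So $LG\ge0$ there too.

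\emph{On $(w,1)$} we treat the last term in \eqref{LG2} by parts. We have $q\phi-F_t=-\vp v((1-v)\phi)_v$. So, by \eqref{forw} and the inequality $\kappa\le0$, for $r\in(w,1)$,
\[
\int_w^r\kappa(q\phi-F_t)\pi\,dv\ge-\vp a\kappa\phi\pi\big|_{v=r}+\int_w^r\vp a\kappa_v\phi\pi\,dv .
\]
Here $\kappa_v=\hat\eta(0)/v^2+\hat\eta(1)/(1-v)^2+2C$. With $y:=v-w$, we also have $-q^2(K+\rho_v)=\delta Dx^2y^2$. Hence
\begin{equation}\label{exit}
\int_w^r\pi\,LG\,dv\ge-\vp a\kappa\phi\pi\big|_{v=r}+\int_w^r\Lambda\phi\pi\,dv,
\end{equation}
where
\[
\Lambda:=gxa-\eta_t+\vp a\big(C+\hat\eta(0)/v^2\big)+\delta Dx^2y^2 .
\]

Let us show that $\Lambda\ge0$. Put
\[
A:=\frac{2\delta}D=\int\frac{d\Sigma}{(\bar v+z)(w+z)} .
\]
Since $w/2\le\bar v\le w$,
\begin{gather*}
K(w)\le A,\qquad K(\bar v)\le2A,\qquad wK(w)\le j(w),\\
wA\le j(\bar v)\le2j(w),\qquad\delta\le j(w).
\end{gather*}
On this interval, $\eta=ah+q(j(v)-j(w))-\delta xy^2$. So $C=-xj(\bar v)$ and $\hat\eta(0)=n(j(0)-j(w))-\delta xw^2\ge-\delta xv^2$. Therefore
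\begin{equation}\label{e1}
C+\hat\eta(0)/v^2\ge-3xj(w).
\end{equation}
Next, differentiate $\eta$ in $t$, using $q=xy^2+xyD$ and $Dw'=w(1-w)$. The terms $xy^2K(w)w'$ cancel, and we obtain
\begin{align*}
-\eta_t={}&xa\big(2j(v)-j(w)\big)-q\big[j_t(v)-j_t(w)\big]\\
&+xy^2\big[\delta+j_t(\bar v)-j_t(w)-K(\bar v)\bar v'\big]-xyw(1-w)\big(K(w)+A\big).
\end{align*}
The logarithmic $t$-derivative of the density of $\Sigma$ is $-2xz(1+z)/B$, which lies in $[-2/w,0]$. Together with \eqref{jK}, this gives
\begin{gather*}
q\big[j_t(v)-j_t(w)\big]\le2xy^2j(w)/w\le4xy^2A,\\
j_t(\bar v)-j_t(w)\ge-2\delta/w\ge-A .
\end{gather*}
Also, $K(\bar v)\bar v'\le A$ and $yw(1-w)\le wa+y^2$. Altogether,
\begin{equation}\label{e2}
-\eta_t\ge-4xaj(w)-8xy^2A .
\end{equation}
By \eqref{e1}, \eqref{e2}, the definition of $g$, and \eqref{gap},
\[
\Lambda\ge\big(\tfrac12xD^2-8\big)xy^2A\ge0 .
\]

We now combine the three intervals. The boundary terms at $v=0$ vanish, so Green's formula and \eqref{exit} give
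\begin{align*}
\frac d{dt}\int_0^rG\pi\,dv&=\int_0^r\pi\,LG\,dv-\big(JG+\vp a\pi G_v\big)\big|_{v=r}\\
&\ge-\big(JG+\vp a\pi G_v+\vp a\kappa\phi\pi\big)\big|_{v=r}.
\end{align*}
Recall that $F$, $F_t$ and $\partial_nF$ are smooth multiples of $(1-v)^\mu$. So, up to errors $O((1-r)^\mu)$ that are uniform in $t$, the last three terms equal $\eta(1)\phi\pi$ multiplied by $-m$, by $m-\vp$ and by $\vp$, respectively. These multiples cancel. Integrating in $t$ and letting $r\uparrow1$, we get \eqref{mono}.

\medskip\noindent\emph{Step 4: conclusion.}
Now let $n$ vary, with $t_0=t_0(n)$ and $t_1=t_1(n)$. Take $\vp R\ge\max e^{t_0}$ (for smaller $R$, put $e_R:=1$) and $\ell\ge\max e^{t_1}$. Let
\[
Z(n):=\int_0^1F(t_0,v)\pi^R(v)\,dv=\int_0^1P_m(\ell(1-v))\,\pi(t_1,v)\,dv ;
\]
the two integrals agree by Green's formula. The second shows that the partial derivative of $Z$ in $t_1$ is $-\int\phi J\,dv\,|_{t_1}$. The dependence of $\pi^R$ on $n$ contributes to $Z'(n)$ the covariance of $F$ and $(\ln v)/\vp$ under $\pi^R$, which is nonpositive because $\phi\ge0$. Hence
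\begin{equation}\label{Z}
Z'(n)\le\int(\partial_nF+t_0'F_t)\pi^R\,dv\Big|_{t_0}-t_1'\int\phi J\,dv\Big|_{t_1}.
\end{equation}

Since $t_0$ is slow, $\ga-g-t_0'>\rho(0)=\eta(0)/q(0)>0$ at $t_0$. By compactness there is $v^\circ>0$ such that, at $t=t_0(n)$ and for all $n$, we have $v^\circ<u$ and $(\ga-g-t_0')q\ge\eta$ on $[0,v^\circ]$. By \eqref{back}, the difference
\[
G-\partial_nF-t_0'F_t=(\ga-g-t_0')F_t-\eta\phi
\]
is then nonnegative on $[0,v^\circ]$, and it is at least $-|\eta|\phi$ elsewhere. Since $\int\phi\,dv\le1$, the first integral in \eqref{Z} is at most $\int G\pi\,dv\,|_{t_0}+e_R$, where
\[
e_R:=\sup\big\{|\eta(t_0(n),v)|\,\pi^R(v):\ v\ge v^\circ,\ n_0\le n\le n_0+1\big\}.
\]
This number does not depend on $\ell$ or on the curve $t_1$, and it tends to $0$ as $R\to\infty$.

At $t=t_1$ we have $\partial_nF=0$ and, by parts, $\int F_t\pi\,dv=\int\phi J\,dv$. So \eqref{mono} and \eqref{Z} yield
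\[
Z'(n)\le e_R+\int\big[(\ga-g-t_1')J-\eta\pi\big]\phi\,dv\Big|_{t_1}.
\]
Here $\ga-g-t_1'=\rho(1)$, while $J=m\pi$ and $\eta=m\rho(1)$ at $v=1$. So the bracket vanishes at $v=1$. As $\ell\to\infty$, the function $\phi(t_1,v)=\ell p_m(\ell(1-v))$, whose integral is at most $1$, tends to $0$ uniformly away from $v=1$. Thus the last integral tends to $0$, uniformly in $n$. Integrating over $n$ and using \eqref{Fprob}, we obtain
\[
\P\big(\tau^R_{n_0+1}>t_1(n_0+1)\big)\le\P\big(\tau^R_{n_0}>t_1(n_0)\big)+e_R .
\]
This proves Lemma~\ref{hit}, and with it Theorem~\ref{main}. \qed

\end{document}
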